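# Oscillation and chaos without spurious solutions in the symmetric FastICA algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the global behavior of the symmetric FastICA algorithm of Independent Component Analysis (ICA). Wei showed that, near each demixing matrix, the generalized symmetric algorithm minimizes a sign-corrected contrast function and can attain the Cramér-Rao Bound (CRB). We show that this theory cannot be made global, even with an exact model and infinite data. For every even non-polynomial nonlinearity of polynomial growth, every dimension and every $\varepsilon>0$, we construct strongly log-concave sources for which the contrast function has no spurious local minimizer and the algorithm has no spurious attractive fixed point. From a random start, deflation FastICA succeeds with probability at least $1-\varepsilon$, while symmetric FastICA oscillates forever with probability at least $1-\varepsilon$. In a second construction, the largest correlation between an output and a source never exceeds its initial value by more than $\varepsilon$. Finally, with two sources, the iteration can approximate any smooth interval map and can be chaotic. This remains true for the nonlinearities that attain the CRB.

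## I. Introduction

Independent Component Analysis recovers independent source signals from their linear mixtures. Its best known method is FastICA [1], a fixed-point iteration built from a nonlinearity chosen by the user. The one-unit, or deflation, version extracts the sources in turn. The symmetric version [2] updates all rows of the demixing matrix together and then orthogonalizes them, and it is generally regarded as the more reliable of the two. The generalized symmetric version [3] allows a different nonlinearity in each row.

The local theory is well understood. The algorithm converges at least quadratically near a demixing matrix [2], [5]. Wei [4] identified the contrast function that it minimizes there, derived the limiting distribution of the estimator, and confirmed that suitably scaled score functions attain the CRB. He also argued that the ordinary symmetric algorithm is independent of its initial matrix, and hence affine equivariant, provided that there are no spurious solutions.

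Spurious solutions do occur for some multimodal sources [6], and they are the known obstacle to a global theory. Failure to converge at all is usually attributed to data that violate the model [7]. One may therefore hope that, under the exact model, the local theory becomes global once spurious solutions are excluded.

We show that this hope fails for every non-polynomial nonlinearity allowed in [4] that is even, including the usual choices "tanh" and "gauss". The reason is a universality property. If such a nonlinearity is held fixed and the sources vary, the FastICA update can approximate any odd entrywise map.

The paper is arranged as follows. Section II describes the model and the algorithm. Section III establishes the universality property. Section IV gives two counterexamples in arbitrary dimension. Section V treats two sources, including the case of the optimal nonlinearities, and reviews related work. Section VI concludes.

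## II. ICA data model and the FastICA algorithm

Vectors and matrices are written in boldface, and scalar functions act on them entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\langle\mathbf X,\mathbf Y\rangle=\operatorname{tr}(\mathbf X^T\mathbf Y)$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. The orthogonal group $\mathbb O(d)$ carries its Haar probability measure.

### A. Data model and assumptions

After centering and whitening, the observed signal is $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A\in\mathbb O(d)$ and $d\ge2$. The sources $s_1,\dots,s_d$ are independent, with zero mean, unit variance and finite moments of all orders.

Replacing an iterate $\mathbf W$ by $\mathbf W\mathbf A$, we may take $\mathbf A=\mathbf I$. The demixing matrices are then the signed permutation matrices, and $W_{ij}$ is the correlation between output $i$ and source $j$. We denote the rows of $\mathbf W$ by $\mathbf w_i^T$ and its columns by $\mathbf v_j$.

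We call the sources *regular* if each has a positive, even, smooth density $p$ with $-3/2\le(\log p)''\le-1/2$. Regular sources are symmetric, unimodal and strongly log-concave.

As in [4], the nonlinearity $G$ is even, and $G$ and its first four derivatives have polynomial growth. We put $g=G'$. The nonlinearities "tanh" and "gauss" are $G(x)=\log\cosh x$ and $G(x)=-e^{-x^2/2}$.

### B. Variants of the algorithm

The one-unit update is
$$\mathcal H_{1U}(\mathbf w)=\mathbb E[g'(\mathbf w^T\mathbf s)\mathbf w-g(\mathbf w^T\mathbf s)\mathbf s].$$
Deflation FastICA applies this update, projects away from the vectors already extracted, and normalizes.

Let $\mathcal H(\mathbf W)$ be the matrix with rows $\mathcal H_{1U}(\mathbf w_i)^T$. Symmetric FastICA is the iteration
$$\mathbf W_{n+1}=\mathcal F(\mathbf W_n),\qquad \mathcal F=(\mathcal H\mathcal H^T)^{-1/2}\mathcal H .$$
Thus $\mathcal F(\mathbf W)$ is the polar factor of $\mathcal H(\mathbf W)$. It maximizes $\langle\mathcal H(\mathbf W),\mathbf V\rangle$ over $\mathbf V\in\mathbb O(d)$. This iteration is a special case of the generalized algorithm, so our examples limit the theory of both.

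Row signs are irrelevant in ICA. We therefore measure steps by
$$\operatorname{dist}(\mathbf V,\mathbf W)=\min_{\boldsymbol\Lambda}\|\mathbf V-\boldsymbol\Lambda\mathbf W\|,$$
where the minimum is over sign matrices.

### C. Fixed points and contrast function

Following [4], $\mathbf W$ is a *fixed point* if $\mathcal F(\mathbf W)=\boldsymbol\Lambda\mathbf W$ for a sign matrix $\boldsymbol\Lambda$. We call it *unstable* if the derivative of $\boldsymbol\Lambda\mathcal F$ at $\mathbf W$ has spectral radius greater than one. Put
$$\alpha_j=\mathbb E[g'(s_j)-s_jg(s_j)]=\mathcal H(\mathbf I)_{jj},\qquad \mathcal J_{\boldsymbol\Lambda}(\mathbf W)=\sum_i\Lambda_{ii}\,\mathbb E[G(\mathbf w_i^T\mathbf s)].$$
The local contrast function of [4] is $\mathcal J_{\boldsymbol\Lambda}$, where $\Lambda_{ii}$ is the sign of $\alpha_j$ for the source $j$ extracted by row $i$. If all $\alpha_j>0$, every demixing matrix has the same contrast function $\mathcal J=\mathcal J_{\mathbf I}$.

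**Definition 1.** The model is *free of spurious solutions* if all $\alpha_j>0$ and the following two conditions hold.

1. At every critical point of $\mathcal J$ other than a demixing matrix, the Hessian has a negative eigenvalue.
2. Every fixed point other than a demixing matrix is unstable.

Unstable fixed points must be allowed, since they exist even for the "kurtosis" nonlinearity $G(x)=x^4/4$ [6].

Both conditions can be read from the same two bilinear forms. For skew-symmetric $\boldsymbol\Omega,\boldsymbol\Xi$, define
$$\mathbf S=\mathbf W^T\boldsymbol\Lambda\mathcal H(\mathbf W),\qquad \mathcal B(\boldsymbol\Omega,\boldsymbol\Xi)=\operatorname{tr}(\mathbf S\boldsymbol\Omega^T\boldsymbol\Xi),$$
$$\mathcal Q(\boldsymbol\Omega,\boldsymbol\Xi)=\langle\boldsymbol\Lambda\,\mathrm d\mathcal H(\mathbf W)[\mathbf W\boldsymbol\Omega],\mathbf W\boldsymbol\Xi\rangle .$$

**Lemma 2.**

(i) $\mathbf W$ is critical for $\mathcal J_{\boldsymbol\Lambda}$ if and only if $\mathbf S$ is symmetric. The Hessian is then $\mathcal B-\mathcal Q$.

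(ii) If $\mathcal F(\mathbf W)=\boldsymbol\Lambda\mathbf W$, then $\mathbf S$ is symmetric positive definite. The derivative of $\boldsymbol\Lambda\mathcal F$ at $\mathbf W$ has spectral radius $\max_{\boldsymbol\Omega\ne0}|\mathcal Q(\boldsymbol\Omega,\boldsymbol\Omega)|/\mathcal B(\boldsymbol\Omega,\boldsymbol\Omega)$.

(iii) At a demixing matrix, $\mathcal Q=0$.

*Proof.* See Appendix A. ∎

In particular, if all $\alpha_j>0$, the demixing matrices are attractive fixed points and strict local minimizers of $\mathcal J$.

## III. Updates generated by a fixed nonlinearity

For "kurtosis", $\mathcal H(\mathbf W)_{ij}$ is a multiple of $W_{ij}^3$, whatever the sources. The next theorem shows that a non-polynomial nonlinearity imposes no such restriction.

**Theorem 3.** Suppose that $G$ is not a polynomial. Let $m\ge0$ be an integer, let $\eta>0$, and let $\varphi_1,\dots,\varphi_d$ be smooth odd functions on $[-1,1]$. If $m=1$, assume $\varphi_j'(0)=0$. If $m\ge2$, assume that each $\varphi_j$ vanishes near $0$.

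Then, for all sufficiently small $\lambda_1,\dots,\lambda_d>0$, there are regular sources such that
$$\big\|\lambda_j^{-1}\mathcal H(\mathbf W)_{ij}-\varphi_j(W_{ij})\big\|_{C^m(\mathbb O(d))}\le\eta\qquad\text{for all }i,j .$$
Sources with the same pair $(\varphi_j,\lambda_j)$ have the same law.

*Proof.* See Appendix B. ∎

The sources are perturbations of the Gaussian law. Let $Z$ be standard normal, let $\mathrm{He}_n$ be the monic Hermite polynomials for this law, and put
$$\hat g_n=\mathbb E[g(Z)\mathrm{He}_n(Z)],\qquad \Sigma=\{n:\hat g_n\ne0\}.$$
Every element of $\Sigma$ is odd. A perturbation by $\mathrm{He}_{n+1}$ contributes a multiple of $\hat g_nW_{ij}^n$ to the update, so we need the powers $t^n$, $n\in\Sigma$, to satisfy the Müntz density condition. The growth assumption of [4] guarantees this. The following lemma is a variant of Macintyre's gap theorem [11].

**Lemma 4.** If $G$ is not a polynomial, then $\sum_{n\in\Sigma}1/n=\infty$.

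*Proof.* The function
$$F(x)=\mathbb E[g(x+Z)]=\mathbb E[g(Z)e^{xZ-x^2/2}]=\sum_{n\in\Sigma}\frac{\hat g_n}{n!}x^n$$
extends to an entire function. On the real line, $|F(x)|\le C(1+|x|)^p$ for some $C,p$.

Suppose that $\sum_{n\in\Sigma}1/n<\infty$, and fix $n\in\Sigma$. By Müntz's formula [12, Sec. 4.2], the distance in $L^2(0,1)$ from $t^n$ to the span of the other powers $t^k$, $k\in\Sigma$, is
$$\Delta_n=\frac1{\sqrt{2n+1}}\prod_{k\in\Sigma\setminus\{n\}}\frac{|k-n|}{k+n+1}>0 .$$
Hence, for every $R>0$,
$$\frac{|\hat g_n|}{n!}R^n\Delta_n\le\|F(R\,\cdot)\|_{L^2(0,1)}\le C(1+R)^p .$$
Letting $R\to\infty$ gives $n\le p$. Thus $\Sigma$ is finite, and $g$ is a polynomial by completeness of the Hermite system. ∎

## IV. Non-convergence in arbitrary dimension

### A. Main result

**Theorem 5.** Suppose that $G$ is not a polynomial, and let $d\ge2$ and $\varepsilon>0$. There exist regular sources with the following properties.

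(i) There is a compact set $\mathcal E\subset\mathbb O(d)$ of measure at least $1-\varepsilon$ on which $\mathcal F$ is defined, with $\mathcal F(\mathcal E)\subset\mathcal E$. For every $\mathbf W_0\in\mathcal E$, every $n\ge1$ and every $i$,
$$\operatorname{dist}(\mathbf W_{n+1},\mathbf W_n)>\frac13,\qquad \frac1{d^2}<(\mathbf W_n)_{i1}^2<\frac34 .$$

(ii) The model is free of spurious solutions.

(iii) Deflation FastICA, started from independent uniform unit vectors, recovers all the sources with probability at least $1-\varepsilon$.

Thus the symmetric algorithm never slows down, and every output remains a mixture of $s_1$ with other sources.

*Proof.* We construct the sources and prove (i) here. Statements (ii) and (iii) are proved in Appendix C.

Put $\tau=d^{-1/2}$. Let $0<\delta<\min(1/10,\tau/2)$ be small, depending only on $d$ and $\varepsilon$. Choose a smooth nondecreasing function $u$ on $[0,1]$ such that
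$$\begin{aligned}
&u=-\sqrt d &&\text{on }[0,\tau-\delta],\\
&-1-\delta\le u\le-1&&\text{on }[\tau+\delta,1-\delta],\\
&u=1&&\text{on }[1-\delta/2,1],\\
&u'(k^{-1/2})>d&&\text{for }k=2,\dots,d .
\end{aligned}\tag{1}$$
The last condition is compatible with the others, because a large derivative at a point requires only an arbitrarily small increase.

Let $\chi$ be smooth and nondecreasing, with $\chi(x)=x^3$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. Define odd functions by
$$\varphi_1(t)=u(t)\chi(t/\rho)\quad(t\ge0),\qquad \varphi_j(t)=\frac{t^3}{t^2+\delta^2}\quad(j\ge2),$$
where $\rho\in(0,\delta)$ is fixed in Appendix C. Note that $|\varphi_j(t)-t|\le\delta/2$ for $j\ge2$.

Let $\mathbf c_j(\mathbf W)$ be the $j$th column of $\mathcal H(\mathbf W)$. Theorem 3 provides a sequence of regular source vectors, indexed by $\nu$, along which
$$\lambda_j^{-1}\mathbf c_j(\mathbf W)\to\varphi_j(\mathbf v_j)\ \text{ in }C^1(\mathbb O(d)),\qquad \lambda_{j+1}/\lambda_j\to0 .\tag{2}$$
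We show that the theorem holds for all large $\nu$.

Set
$$\mathcal E=\{\mathbf W:\ |W_{i1}|\in[\delta,\tau-\delta]\cup[\tau+\delta,1-\delta]\text{ for all }i\}.$$
Its measure tends to one as $\delta\to0$.

For $\mathbf W\in\mathcal E$, let $L=L(\mathbf W)=\{i:|W_{i1}|<\tau\}$. The numbers $W_{i1}^2$ have mean $\tau^2$, so neither $L$ nor its complement $L^c$ is empty. Define $\mathbf b$ by
$$b_i=-\sqrt d\,\operatorname{sign}(W_{i1})\quad(i\in L),\qquad b_i=-\operatorname{sign}(W_{i1})\quad(i\in L^c).$$
For large $\nu$, uniformly on $\mathcal E$,
$$\begin{aligned}
\mathcal H(\mathbf W)\operatorname{diag}(\lambda_1,\dots,\lambda_d)^{-1}&=(\mathbf b,\mathbf v_2,\dots,\mathbf v_d)+O(\delta),\\
\lambda_1^{-1}\mathcal H(\mathbf W)&=(\mathbf b,\mathbf 0,\dots,\mathbf 0)+O(\delta).
\end{aligned}\tag{3}$$
Here and below, the implied constants depend only on $d$.

We have $|\det(\mathbf b,\mathbf v_2,\dots,\mathbf v_d)|=|\mathbf b^T\mathbf v_1|\ge1$. The first line of (3) therefore shows that $\mathcal F(\mathbf W)$ is defined. By the second line and the maximizing property of the polar factor, its first column $\mathbf v_1^+$ satisfies $\mathbf b^T\mathbf v_1^+\ge\|\mathbf b\|-O(\delta)$. Consequently
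$$|\mathbf v_1^+|=\mathbf r_L+O(\sqrt\delta),\qquad \mathbf r_L=|\mathbf b|/\|\mathbf b\| .\tag{4}$$

The number $n_L=\|\mathbf b\|^2=d+(d-1)|L|$ lies between $2d-1$ and $d^2-d+1$. The squared entries of $\mathbf r_L$ are thus
$$\frac d{n_L}\in\Big(\frac1d,\frac23\Big]\ \text{ on }L,\qquad \frac1{n_L}\in\Big(\frac1{d^2},\frac1d\Big)\ \text{ on }L^c .$$
These finitely many values do not depend on $\delta$. For small $\delta$, (4) gives $\mathcal F(\mathbf W)\in\mathcal E$, the stated bounds on the entries, and
$$L(\mathcal F(\mathbf W))=L(\mathbf W)^c.\tag{5}$$

It remains to bound the steps. Since $n_L+n_{L^c}=d^2+d$,
$$n_Ln_{L^c}\ge(2d-1)(d^2-d+1)=d^3+(d-1)^3\ge\tfrac98d^3 .$$
It follows that
$$\|\mathbf r_L-\mathbf r_{L^c}\|^2=2-\frac{2d^{3/2}}{\sqrt{n_Ln_{L^c}}}\ge2-\frac{4\sqrt2}3>\frac19 .$$
For $n\ge1$ and $L=L(\mathbf W_{n-1})$, relations (4) and (5) give
$$\operatorname{dist}(\mathbf W_{n+1},\mathbf W_n)\ge\|\mathbf r_L-\mathbf r_{L^c}\|-O(\sqrt\delta),$$
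which exceeds $1/3$ for small $\delta$. ∎

*Example 1.* Take $d=2$ and write $|\mathbf v_1|=(\cos\theta,\sin\theta)^T$. The contrast function has its minima at $0^\circ$ and $90^\circ$, while the algorithm alternates between approximately $35.3^\circ$ and $54.7^\circ$. The cause is that $\varphi_1$ is positive near $1$ and negative on most of $(0,1)$. The correction of sign in [4] is then right only near the demixing matrices. Elsewhere the algorithm moves toward the maximum of the contrast function and overshoots it.

*Remark 6.* The local contrast function of [4] has no global replacement. Suppose that a continuous function $V$ satisfied $V(\mathcal F(\mathbf W))<V(\mathbf W)$ at every non-fixed point. Its minimizer on $\mathcal E$ would then be a fixed point, which (5) excludes. The theorem also shows that convergence is a separate hypothesis in the affine equivariance argument of [4, Sec. IV-D].

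*Remark 7.* One cannot take $\varepsilon=0$ in (i), because the demixing matrices are attractive. Nor can the hypothesis on $G$ simply be dropped. For "kurtosis" and $d=2$, the iteration cubes $|\tan\theta|$ and succeeds from almost every start.

### B. Sources for which the algorithm makes no progress

When $d$ is large, Theorem 5 leaves open whether the other sources could be recovered approximately. In the next example, all the sources stay mixed. We do not claim that this model is free of spurious solutions.

**Theorem 8.** Suppose that $G$ is not a polynomial. Let $d\ge2$ and $\varepsilon>0$, and let $\mathbf D$ be a sign matrix. There exist regular sources with all $\alpha_j\ne0$ such that $\mathcal F$ is defined on $\mathbb O(d)$, satisfies $\|\mathcal F(\mathbf W)-\mathbf W\mathbf D\|\le\varepsilon$, and
$$\|\mathbf W_n\|_{\max}\le\|\mathbf W_0\|_{\max}+\varepsilon\qquad\text{for every }\mathbf W_0\text{ and every }n .$$
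If $\mathbf D=\mathbf I$, the sources are identically distributed.

*Proof.* Choose an even $k\ge4$ with $d^{2/k}\le1+\varepsilon/2$, and put $P(\mathbf W)=(\sum_{ij}W_{ij}^k)^{1/k}$. Then
$$\|\mathbf W\|_{\max}\le P(\mathbf W)\le\|\mathbf W\|_{\max}+\varepsilon/2 .\tag{6}$$
Let $\varphi(t)=t-\zeta t^{k-1}$. For small $\zeta>0$, we have $\varphi'>0$ on $[-1,1]$, and $\varphi(\mathbf W)$ is invertible with polar factor $\mathcal F_0(\mathbf W)$ within $\varepsilon/2$ of $\mathbf W$.

We use the convexity argument of Erdogan [9]. The function $\Phi(\mathbf X)=\sum_{ij}(X_{ij}^2/2-\zeta X_{ij}^k/k)$ is strictly convex on $[-1,1]^{d\times d}$, so
$$\Phi(\mathcal F_0(\mathbf W))\ge\Phi(\mathbf W)+\langle\varphi(\mathbf W),\mathcal F_0(\mathbf W)-\mathbf W\rangle\ge\Phi(\mathbf W).$$
Equality forces $\mathcal F_0(\mathbf W)=\mathbf W$. In that case $\mathbf W^T\varphi(\mathbf W)$ is symmetric, so $\mathbf W$ is critical for $\Phi$ on $\mathbb O(d)$. Since $\Phi=d/2-\zeta P^k/k$ on $\mathbb O(d)$, the map $\mathcal F_0$ never increases $P$, and it decreases $P$ strictly at noncritical points.

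By Sard's theorem, there is a finite set of noncritical values of $P$ that meets $[t,t+\varepsilon/2]$ for every $t$ in the range of $P$. For each value $c$ in this set, the map $\mathbf W\mapsto\mathcal F_0(\mathbf W)\mathbf D$ sends the compact set $\{P\le c\}$ into $\{P<c\}$. So does every map that is uniformly close enough to it.

Apply Theorem 3 with $m=0$, $\varphi_j=D_{jj}\varphi$ and equal $\lambda_j$. This makes $\mathcal F$ as close to that map as we wish, and it makes $\alpha_j/\lambda_j$ close to $D_{jj}\varphi(1)\ne0$. Hence $P(\mathbf W_n)\le P(\mathbf W_0)+\varepsilon/2$, and (6) completes the proof. ∎

*Example 2.* For a Haar-distributed start, the spherical cap bound gives $\mathbb P(\|\mathbf W_0\|_{\max}>t)\le2d^2e^{-dt^2/2}$. With probability at least $1-2/d$, no output therefore ever has absolute correlation above $\sqrt{6\log d/d}+\varepsilon$ with any source.

### C. Finite sample size

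The empirical algorithm uses sample means of the standardized data $\widehat{\mathbf A}(\mathbf s(t)-\bar{\mathbf s})$, $t=1,\dots,N$, in place of expectations.

**Corollary 9.** Almost surely, for all large $N$, the conclusions about the iterates in Theorem 5(i) and Theorem 8 hold for the empirical algorithm, simultaneously for all the stated initial matrices and all $n$.

*Proof.* Almost surely, $\widehat{\mathbf A}\to\mathbf I$ and $\bar{\mathbf s}\to\mathbf 0$. The summands of the empirical update are continuous in $(\mathbf W,\widehat{\mathbf A},\bar{\mathbf s})$. On compact parameter sets they are bounded by a polynomial in $\|\mathbf s(t)\|$. The uniform strong law of large numbers [4, App. A] thus shows that the empirical update converges to $\mathcal H$ uniformly on $\mathbb O(d)$. The two proofs use only uniform approximations of $\mathcal H$, and these persist for large $N$. ∎

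## V. Dynamics of the algorithm with two sources

### A. The error map

Let $d=2$, and let the two sources have the same symmetric law. Write $\mathbf w=(\cos\theta,\sin\theta)^T$, $\mathbf w^\perp=(-\sin\theta,\cos\theta)^T$ and $y=\mathbf w^T\mathbf s$. Then
$$\mathcal H_{1U}(\mathbf w)=a(\theta)\mathbf w-b(\theta)\mathbf w^\perp,$$
$$a(\theta)=\mathbb E[g'(y)-yg(y)],\qquad b(\theta)=\frac{\mathrm d}{\mathrm d\theta}\mathbb E[G(y)].$$
The map $\mathcal H_{1U}$ commutes with signed permutations, and in particular with a quarter turn. The rows of $\mathcal H(\mathbf W)$ are therefore already orthogonal, and $\mathcal F$ only normalizes them. Where $a>0$, the iteration is
$$\theta\mapsto\theta-\arctan\frac{b(\theta)}{a(\theta)} .\tag{7}$$

Define the *error* of $\mathbf W$ as the angle in $[0,\pi/4]$ between a row and the nearest coordinate axis. By symmetry, the error of $\mathcal F(\mathbf W)$ is a function $\mathcal T$ of the error of $\mathbf W$.

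The contrast function determines $b$, since $\mathrm d\mathcal J/\mathrm d\theta=2b$. We now show that $a$ can be prescribed separately.

### B. Arbitrary dynamics, including at the Cramér-Rao bound

**Theorem 10.** Let $\Theta\subset(0,\pi/4)$ be a compact interval, let $T:\Theta\to(0,\pi/4)$ be smooth, and let $m\ge1$ and $\eta>0$. In each of the following settings, there are two symmetric, identically distributed sources for which $\|\mathcal T-T\|_{C^m(\Theta)}\le\eta$.

(i) $G$ is any prescribed non-polynomial nonlinearity, the sources are regular, and the model is free of spurious solutions.

(ii) The sources have a smooth positive density $p$, their law is arbitrarily close to the uniform law on $\{\pm1\}$, and $g=-p'/p$.

*Proof.* We prove (i) here and (ii) in Appendix D.

The map $\theta\mapsto\cos^22\theta$ is a diffeomorphism from $(0,\pi/4)$ onto $(0,1)$, and $0<\theta+T(\theta)<\pi/2$ on $\Theta$. Using a cutoff function, we can therefore choose $\ell\in C_c^\infty(0,1)$ such that
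$$b_0=\tfrac14\sin4\theta,\qquad a_0=1-\tfrac12\sin^22\theta+\ell(\cos^22\theta)\tag{8}$$
satisfy $a_0>0$ everywhere and $a_0=b_0\cot(\theta+T(\theta))$ on $\Theta$. For this pair, (7) sends $\theta\in\Theta$ to $-T(\theta)$, whose error is $T(\theta)$.

Put $\varphi(t)=t^3+t\,\ell((2t^2-1)^2)$. Direct calculation gives $\varphi(\mathbf w)=a_0\mathbf w-b_0\mathbf w^\perp$. An arbitrarily small $C^1$ change, supported arbitrarily close to $0$, makes $\varphi$ vanish near $0$. Theorem 3, with $\lambda_1=\lambda_2=\lambda$, then gives regular sources for which $(a,b)/\lambda$ is as close as we wish to $(a_0,b_0)$, both in $C^1(\mathbb R)$ and in $C^m(\Theta)$. This proves the approximation and gives $a>0$ everywhere. In particular $\alpha_j=a(0)>0$.

Both the fixed points and the critical points are now the zeros of $b$. By symmetry, $b$ vanishes at the multiples of $\pi/4$. It has no other zeros, because the zeros of $b_0$ are simple. At $\pi/4$ we have $b'<0$. Hence $\mathcal J$ has a negative second derivative there, and the derivative of (7) is $1-b'/a>1$. ∎

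*Remark 11.* The nonlinearities that attain the CRB in [3], [4] are score functions with a separate scale factor in each row. Here the rows of $\mathcal H$ are orthogonal, so these factors change $\mathcal F$ by at most row signs. Setting (ii) therefore covers exactly the efficient algorithm. Its preliminary estimate of the demixing matrix is needed even when the densities are known and equal.

**Corollary 12.** Let $\varepsilon>0$. In either setting of Theorem 10, the sources can be chosen so that the following holds for a set of initial matrices of measure at least $1-\varepsilon$. The errors of $\mathbf W_0,\mathbf W_1,\dots$ are equidistributed according to a fixed absolutely continuous probability measure, and their Lyapunov exponent is positive.

*Proof.* See Appendix E. ∎

### C. Related work

The closest negative result is that of Wei [6], who found spurious attractive fixed points of one-unit FastICA with "tanh" and "gauss" for certain bimodal sources. Forré [18] gives a non-separating attractor for a related ICA dynamics. Jha, Besserve and Buchholz [19] exhibit failures of FastICA caused by a vanishing contrast or curvature. None of these mechanisms is present in Theorem 5 or Theorem 10(i).

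Kofidis and Regalia [16] showed that the symmetric higher-order power method can fail to converge for a general tensor. Ablin, Cardoso and Gramfort [7] explain the poor convergence of FastICA on data that violate the model. Lemma 2 is close to their analysis and to that of [9]. We know of no earlier proof of non-convergence from nearly all initial matrices under the exact model.

Monotonic convergence is known under convexity or step-size conditions [8], [9]. Belkin, Rademacher and Voss [10] prove global convergence of coordinatewise one-unit iterations under a hidden convexity condition. Theorem 3 shows that a non-polynomial nonlinearity does not enforce such conditions, even on regular sources. Hermite expansions of the contrast function are standard; see [17] for a recent use. We combine them with Müntz approximation in order to prescribe the dynamics.

## VI. Conclusion

The convergence theory of [4] is necessarily local. For every non-polynomial nonlinearity considered here, the worst-case success probability of symmetric FastICA has infimum zero in every dimension. This holds even among strongly log-concave models that are free of spurious solutions. With two sources the iteration can be chaotic, also for the nonlinearities that attain the CRB.

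These are worst-case results. The regular sources depend on $G$, $d$ and $\varepsilon$ and are close to Gaussian, so the sample size in Corollary 9 may be very large. Prescribed polynomial nonlinearities of degree six or more, and variants with step-size control, are not covered.

## Appendix A. Proof of Lemma 2

Each row of $\mathbf W\boldsymbol\Xi$ is orthogonal to the same row of $\mathbf W$. The term containing $g'$ therefore drops out of the following inner product:
$$\mathrm d\mathcal J_{\boldsymbol\Lambda}(\mathbf W)[\mathbf W\boldsymbol\Xi]=-\langle\boldsymbol\Lambda\mathcal H(\mathbf W),\mathbf W\boldsymbol\Xi\rangle=-\langle\mathbf S,\boldsymbol\Xi\rangle .$$
This vanishes for all skew-symmetric $\boldsymbol\Xi$ exactly when $\mathbf S$ is symmetric. At such a point, differentiating again in the direction $\mathbf W\boldsymbol\Omega$ gives
$$-\mathcal Q(\boldsymbol\Omega,\boldsymbol\Xi)-\operatorname{tr}(\mathbf S\boldsymbol\Omega\boldsymbol\Xi)=(\mathcal B-\mathcal Q)(\boldsymbol\Omega,\boldsymbol\Xi).$$
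This proves (i). It also shows that $\mathcal Q$ is symmetric there, since $\mathcal B$ and the Hessian are symmetric.

For (ii), write $\boldsymbol\Lambda\mathcal H=(\boldsymbol\Lambda\mathcal F)\mathbf R$ with $\mathbf R=(\mathcal H^T\mathcal H)^{1/2}$. At the fixed point, $\mathbf S=\mathbf R$. Denote the derivative of $\boldsymbol\Lambda\mathcal F$ by $\mathbf W\boldsymbol\Omega\mapsto\mathbf W\mathcal L(\boldsymbol\Omega)$. Then
$$\boldsymbol\Lambda\,\mathrm d\mathcal H(\mathbf W)[\mathbf W\boldsymbol\Omega]=\mathbf W\mathcal L(\boldsymbol\Omega)\mathbf S+\mathbf W\dot{\mathbf R},$$
with $\dot{\mathbf R}$ symmetric. Pairing with $\mathbf W\boldsymbol\Xi$ gives $\mathcal Q(\boldsymbol\Omega,\boldsymbol\Xi)=\mathcal B(\mathcal L(\boldsymbol\Omega),\boldsymbol\Xi)$. Thus $\mathcal L$ is self-adjoint for the inner product $\mathcal B$, and (ii) follows.

For (iii), consider a row $\pm\mathbf e_k$ and a tangent direction $\mathbf z\perp\mathbf e_k$. For $j\ne k$, the $j$th coordinate of the derivative of $\mathcal H_{1U}$ is
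$$\mathbb E[g'(s_k)]z_j-\mathbb E[g'(s_k)(\mathbf z^T\mathbf s)s_j]=0$$
by independence. Only these coordinates enter $\mathcal Q$. ∎

## Appendix B. Proof of Theorem 3

Let $\gamma$ be the standard normal density. We use densities $p_j=\gamma\,(1+\lambda_jh_j)$, where $h_j\in C_c^\infty(\mathbb R)$ is even and
$$\mathbb E[h_j(Z)]=\mathbb E[Z^2h_j(Z)]=0 .\tag{9}$$
For small $\lambda_j$, these define regular sources of unit variance.

With $p(\mathbf s)=\prod_jp_j(s_j)$, integration by parts gives
$$\mathcal H(\mathbf W)_{ij}=-\int g(\mathbf w_i^T\mathbf s)\,(\partial_j+s_j)p(\mathbf s)\,\mathrm d\mathbf s .$$
Now $p_j'(x)+xp_j(x)=\lambda_j\gamma(x)h_j'(x)$. Substituting $\mathbf y=\mathbf W\mathbf s$, we obtain
$$\lambda_j^{-1}\mathcal H(\mathbf W)_{ij}=-\mathbb E\Big[g(y_i)\,h_j'(\mathbf v_j^T\mathbf y)\prod_{k\ne j}\big(1+\lambda_kh_k(\mathbf v_k^T\mathbf y)\big)\Big],$$
where $\mathbf y$ is standard normal in $\mathbb R^d$. This expression can be differentiated in $\mathbf W$ any number of times. Define
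$$\mathcal K_ih(\mathbf v)=-\mathbb E[g(y_i)h'(\mathbf v^T\mathbf y)].$$
For fixed $h_1,\dots,h_d$, we have
$$\lambda_j^{-1}\mathcal H(\mathbf W)_{ij}=\mathcal K_ih_j(\mathbf v_j)+O(\max_k\lambda_k)\quad\text{in }C^m .\tag{10}$$
It remains to choose $h=h_j$ so that $\mathcal K_ih(\mathbf v)$ approximates $\varphi_j(v_i)$ on the unit sphere.

We may assume that $\varphi_j$ vanishes near $0$. For $m=0,1$, this follows by cutting it off, with an arbitrarily small $C^m$ error.

Müntz's theorem [12, Sec. 4.2] states that if distinct positive integers have a divergent sum of reciprocals, then the corresponding powers span a dense subspace of the continuous functions on $[0,1]$ that vanish at $0$. By Lemma 4, it applies to the exponents $n-m$ with $n\in\Sigma$ and $n\ge m+3$. Approximate $\varphi_j^{(m)}$ in this way and integrate $m$ times from $0$. We obtain a finite sum $\sum c_nt^n$, over $n\in\Sigma$ with $n\ge3$, that is arbitrarily close to $\varphi_j$ in $C^m[0,1]$. By oddness, the same holds on $[-1,1]$.

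Put
$$h=-\sum_n\frac{c_n}{(n+1)\hat g_n}\mathrm{He}_{n+1}.$$
This polynomial is even and satisfies (9). For a unit vector $\mathbf v$, the identities $\mathrm{He}_{n+1}'=(n+1)\mathrm{He}_n$ and $\mathbb E[\mathrm{He}_n(\mathbf v^T\mathbf y)\mid y_i]=v_i^n\mathrm{He}_n(y_i)$ give
$$\mathcal K_ih(\mathbf v)=\sum_nc_nv_i^n .$$

Finally, we make the support compact. Multiply $h$ by $\omega(x/R)$, where $\omega\in C_c^\infty(\mathbb R)$ is even and equals $1$ on $[-1,1]$. For $R\ge1$, this changes $\mathcal K_ih$ in $C^m$ by at most
$$C\,\mathbb E\big[(1+\|\mathbf y\|)^C\mathbf 1_{\{\|\mathbf y\|\ge R\}}\big],$$
which tends to zero as $R\to\infty$. The two moments in (9) also tend to zero. We restore (9) by subtracting a combination of two fixed even functions in $C_c^\infty(\mathbb R)$, with coefficients tending to zero. Taking $R$ large and then the $\lambda_j$ small in (10) completes the proof. ∎

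## Appendix C. Proof of Theorem 5 (ii) and (iii)

### A. A preliminary result

**Lemma 13.** For sufficiently small $\rho$, the following holds for every $j$. Let $\mathbf v$ be a unit vector with at least two nonzero entries, and suppose that $\boldsymbol\Lambda\varphi_j(\mathbf v)=\mu\mathbf v$ for a sign matrix $\boldsymbol\Lambda$. For unit vectors $\mathbf z\perp\mathbf v$ supported in the support of $\mathbf v$, put
$$q(\mathbf z)=\sum_i\Lambda_{ii}\varphi_j'(v_i)z_i^2 .$$

(a) If $\boldsymbol\Lambda=\mathbf I$, then $q(\mathbf z)>\mu$ for some such $\mathbf z$.

(b) If $\mu\ge0$, then $|q(\mathbf z)|>\mu$ for some such $\mathbf z$.

*Proof.* By oddness, we may assume that all $v_i\ge0$.

For $j\ge2$ and $t>0$, we have $\varphi_j'(t)>\varphi_j(t)/t>0$. Under either hypothesis, $\Lambda_{ii}=1$ and $\varphi_j'(v_i)>\mu$ on the support of $\mathbf v$. Both claims follow.

Now let $j=1$. The second largest entry of $\mathbf v$ lies in $(0,2^{-1/2}]$. For small $\rho$, at least one of the following holds:

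- the largest entry is at least $1-\delta/2$, where $\varphi_1=1$;
- the second largest entry is at least $\rho$, and $\varphi_1\le-1$ there.

Since $|\varphi_1|\le\sqrt d$, it follows that
$$1\le|\mu|=\|\varphi_1(\mathbf v)\|\le d .$$

For (a), $\varphi_1$ is negative at the second largest entry, so $\mu<0$. This excludes the first alternative, and hence two entries are at least $\rho$. At these entries $\varphi_1'=u'\ge0$. A vector $\mathbf z$ supported on them gives $q(\mathbf z)\ge0>\mu$.

For (b), suppose first that $0<v_i<\rho$ for some $i$. At every such entry,
$$\sqrt d\,\chi(v_i/\rho)=\mu v_i\le d\rho .$$
If $\rho<1/(8\sqrt d)$, this forces $v_i<\rho/2$. There $\varphi_1$ is a multiple of $t^3$, so $\Lambda_{ii}\varphi_1'(v_i)=3\mu$. At entries of size at least $\rho$, we have $|\varphi_1'|\le\max u'$, which does not depend on $\rho$. Take $\mathbf z=(\mathbf e_i-v_i\mathbf v)/\sqrt{1-v_i^2}$. Then $z_i^2=1-v_i^2$, and
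$$q(\mathbf z)\ge3\mu(1-\rho^2)-\rho^2\max u'>\mu$$
for small $\rho$, because $\mu\ge1$.

Suppose instead that all nonzero entries are at least $\rho$. They satisfy $|u(v_i)|/v_i=\mu$. The second largest entry gives $\mu\ge\sqrt2$. An entry above $1-\delta$ would give $\mu\le(1+\delta)/(1-\delta)<\sqrt2$, so there is none. On $(0,1-\delta]$, the function $|u(t)|/t$ is strictly decreasing. All nonzero entries therefore equal $k^{-1/2}$ for some $k\in\{2,\dots,d\}$, and $\Lambda_{ii}=-1$ on the support. By (1), $|q(\mathbf z)|=u'(k^{-1/2})>d\ge\mu$. ∎

### B. Proof of statement (ii)

By (2), $\alpha_j/\lambda_j\to\varphi_j(1)>0$. Suppose that one of the two conditions in Definition 1 fails for infinitely many $\nu$. By Lemma 2, we can pass to a subsequence with a fixed sign matrix $\boldsymbol\Lambda$ and non-demixing matrices $\mathbf W^{(\nu)}\to\mathbf W$, at which $\mathbf S$ is symmetric and one of the following holds throughout:

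(I) $\boldsymbol\Lambda=\mathbf I$, and $\mathcal Q(\boldsymbol\Omega,\boldsymbol\Omega)\le\mathcal B(\boldsymbol\Omega,\boldsymbol\Omega)$ for all $\boldsymbol\Omega$;

(II) $\mathbf S$ is positive definite, and $|\mathcal Q(\boldsymbol\Omega,\boldsymbol\Omega)|\le\mathcal B(\boldsymbol\Omega,\boldsymbol\Omega)$ for all $\boldsymbol\Omega$.

Symmetry of $\mathbf S$ is equivalent to the vanishing of the $d(d-1)/2$ functions
$$E_{jk}=\lambda_j^{-1}(\mathbf v_k^T\boldsymbol\Lambda\mathbf c_j-\mathbf v_j^T\boldsymbol\Lambda\mathbf c_k),\qquad j<k .$$
By (2), they converge in $C^1$ to $\mathbf v_k^T\boldsymbol\Lambda\varphi_j(\mathbf v_j)$.

We first show that the limit $\mathbf W$ is not a demixing matrix. At a demixing matrix $\mathbf W^*$, the derivative of the limiting function in the direction $\mathbf W^*\boldsymbol\Omega$ is $\pm\varphi_j(1)\Omega_{jk}$, because $\varphi_j'(0)=0$. The limiting system thus has an invertible derivative. By $C^1$ convergence, the maps $(E_{jk})_{j<k}$ are injective on a fixed neighborhood of $\mathbf W^*$ for all large $\nu$. They vanish at $\mathbf W^*$, so this neighborhood contains no $\mathbf W^{(\nu)}$.

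Let $\mathbf v=\mathbf v_j$ be the first column of $\mathbf W$ with at least two nonzero entries. The earlier columns are signed coordinate vectors outside its support, so they are orthogonal to $\boldsymbol\Lambda\varphi_j(\mathbf v)$. The later columns are orthogonal to it by the limiting equations. Hence
$$\boldsymbol\Lambda\varphi_j(\mathbf v)=\mu\mathbf v,\qquad \mu=\lim S_{jj}/\lambda_j ,$$
and $\mu\ge0$ in case (II).

Take any $\mathbf z$ as in Lemma 13. Then $\mathbf z=\mathbf W\boldsymbol\xi$ for a unit vector $\boldsymbol\xi$ whose first $j$ entries vanish. Put $\boldsymbol\Omega=\boldsymbol\xi\mathbf e_j^T-\mathbf e_j\boldsymbol\xi^T$. The first $j-1$ columns of $\mathbf W^{(\nu)}\boldsymbol\Omega$ are zero, and its $j$th column tends to $\mathbf z$. For $k>j$, the column $\mathbf c_k$ is $o(\lambda_j)$ in $C^1$. Evaluating the forms at $\mathbf W^{(\nu)}$, we get
$$\lambda_j^{-1}\mathcal Q(\boldsymbol\Omega,\boldsymbol\Omega)\to q(\mathbf z),\qquad \lambda_j^{-1}\mathcal B(\boldsymbol\Omega,\boldsymbol\Omega)=\lambda_j^{-1}(S_{jj}+\boldsymbol\xi^T\mathbf S\boldsymbol\xi)\to\mu .$$
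Thus every such $\mathbf z$ satisfies $q(\mathbf z)\le\mu$ in case (I), and $|q(\mathbf z)|\le\mu$ in case (II). Both contradict Lemma 13. ∎

### C. Proof of statement (iii)

Suppose that $\pm\mathbf e_1,\dots,\pm\mathbf e_{j-1}$ have been extracted. Deflation then sets the first $j-1$ coordinates of the update to zero. By (2), the resulting vector, divided by $\lambda_j$, converges in $C^1$ on the sphere to $\varphi_j(w_j)\mathbf e_j$. This limit does not vanish on the compact set
$$K_j=\{\mathbf w:\|\mathbf w\|=1,\ |w_j|\in[\delta,1-\delta]\cup[1-\delta/2,1]\}.$$
On $K_j$, the normalized update therefore converges in $C^1$ to a locally constant map with values $\pm\mathbf e_j$.

For large $\nu$, it sends $K_j$ into two small caps around $\pm\mathbf e_j$. It fixes their centers, since $\alpha_j>0$, and it is a contraction on each cap. Every start in $K_j$ thus converges to $\pm\mathbf e_j$. For small $\delta$, each $K_j$ has measure at least $1-\varepsilon/d$, and a union bound proves (iii). ∎

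## Appendix D. Proof of Theorem 10 (ii)

Keep $\ell,a_0,b_0$ from (8). Let $M$ be a bounded smooth function on $\mathbb R$ with $M'(q)=-\ell(q)/(4(1-q))$ on $(0,1)$ and $M'=0$ elsewhere. Put
$$g_0(y)=\tfrac12y^3+yM(2y^2-y^4).$$

First take sources uniform on $\{\pm1\}$. The output is uniform on $\pm y_1,\pm y_2$, where $y_{1,2}=\cos\theta\pm\sin\theta$. Hence
$$a=\tfrac12\sum_{k=1}^2\big(g_0'(y_k)-y_kg_0(y_k)\big),\qquad b=\tfrac12\big(y_2g_0(y_1)-y_1g_0(y_2)\big).$$
We have $y_{1,2}^2=1\pm\sin2\theta$ and $y_1y_2=\cos2\theta$. Both values of $2y_k^2-y_k^4$ equal $q=\cos^22\theta$.

The cubic term of $g_0$ contributes $1-\frac12\sin^22\theta$ to $a$ and $\frac14\sin4\theta$ to $b$. The other term contributes nothing to $b$, and it contributes
$$2M'(q)\sum_k(y_k^2-y_k^4)=-4(1-q)M'(q)=\ell(q)$$
to $a$. Thus $(a,b)=(a_0,b_0)$.

We now smooth the sources so that the nonlinearity becomes their score function. For $\theta\in\Theta$, the values $\pm y_k$ stay away from $\pm1$. There is therefore a small symmetric neighborhood $U$ of $\{\pm1\}$ such that
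$$\mathbf w^T\mathbf x\notin U\qquad\text{for all }\mathbf x\in U^2,\ \theta\in\Theta .\tag{11}$$
Choose an even $\beta\in C_c^\infty(U)$ with $0\le\beta\le1$ that equals $1$ exactly at $\pm1$. Let $G_0$ be an even primitive of $g_0$, so that $G_0(x)\sim x^4/8$ at infinity.

Let $\mathbf x$ have independent coordinates with density proportional to $\exp(-G_0+n\beta)$. As $n\to\infty$, they converge in law to the binary sources, with bounded moments of every order. In particular, their standard deviation $\sigma_n$ tends to $1$. The normalizing constant is at least $ce^{n/2}$ for some $c>0$, so for every $k$,
$$\mathbb E\big[(1+\|\mathbf x\|)^k\mathbf 1_{\{\mathbf x\notin U^2\}}\big]=O(e^{-n/2}).\tag{12}$$

Take $\mathbf s=\mathbf x/\sigma_n$ and put $g_n=g_0-n\beta'$. The source density $p$ satisfies $-p'(t)/p(t)=\sigma_ng_n(\sigma_nt)$. With this nonlinearity,
$$\mathcal H_{1U}(\mathbf w)=\mathbb E\big[\sigma_n^2g_n'(\mathbf w^T\mathbf x)\mathbf w-g_n(\mathbf w^T\mathbf x)\mathbf x\big].$$
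By (11) and (12), the terms containing $\beta$ are $O(ne^{-n/2})$ in $C^m(\Theta)$. The remaining terms converge in $C^m(\Theta)$ to their values for binary sources, because all derivatives of $g_0$ have polynomial growth. Hence $(a,b)\to(a_0,b_0)$ in $C^m(\Theta)$, and (7) gives the result. ∎

## Appendix E. Proof of Corollary 12

We use the following theorem of Misiurewicz [13] and Keller [14]; see also [15, Ch. V].

*Let $f$ be a $C^3$ unimodal interval map with negative Schwarzian derivative and a nondegenerate critical point, sending both endpoints to a repelling boundary fixed point. Suppose that an iterate of the critical point is a repelling fixed point. Then $f$ has an absolutely continuous invariant probability measure. Almost every orbit is equidistributed according to this measure and has a positive Lyapunov exponent.*

Under Haar measure, the error is uniform on $[0,\pi/4]$. Choose $\Theta$ of length at least $(1-\varepsilon)\pi/4$, and identify it affinely with $[-1.1,1.1]$. The maps
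$$T_c(x)=1-cx^2,\qquad 1.5\le c\le1.6,$$
send this interval into its interior.

The constructions of Theorem 10 give error maps $\mathcal T_c$ that depend continuously on $c$ and are uniformly as close as we wish to $T_c$ in $C^3$. Indeed, with a fixed cutoff, the function $\ell$ depends smoothly on $c$. In setting (ii), all the estimates are then uniform in $c$. In setting (i), construct the function $h$ of Appendix B on a fine finite grid of values of $c$, and interpolate linearly. Both (9) and $\mathcal K_i$ are linear in $h$, so the approximation holds for every $c$, with a common small $\lambda$.

The positive fixed point of $T_c$ is $x_c=(\sqrt{1+4c}-1)/(2c)$, and its multiplier is $1-\sqrt{1+4c}<-1$. For the third iterate of the critical point,
$$T_{1.5}^3(0)=0.625>0.55>x_{1.5},\qquad T_{1.6}^3(0)=0.424<0.53<x_{1.6}.$$
The critical point, the fixed point and these strict inequalities persist for $\mathcal T_c$, and the two points depend continuously on $c$. By the intermediate value theorem, there is a $c$ for which $\mathcal T_c^3$ sends the critical point to the repelling fixed point.

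Extend this $\mathcal T_c$ to a small $C^3$ perturbation $f$ of $T_c$ on $[-2,2]$. The inequalities $f''<0$ and $2f'f'''-3(f'')^2<0$ persist. Thus $f$ has a nondegenerate critical point and negative Schwarzian derivative.

Its negative fixed point is repelling. The interval between this point and its other preimage is invariant and contains $[-1.1,1.1]$. The quoted theorem applies on that interval. Orbits starting in $[-1.1,1.1]$ stay there and are orbits of $\mathcal T_c$, which proves the corollary. ∎
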